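# Approximate planning in hierarchical Markov decision processes: PSPACE-completeness and a subexponential algorithm that is optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite two-level Markov decision processes with known rational data. The higher level acts once every $T$ instants, $T$ is written in binary, a period costs at most one, and the lower-level state at the end of a period may influence the next period. For $n$ lower-level states and discount factor $\gamma$, we compute the value and a policy to additive error $\varepsilon$ in time $g(n)$ times a polynomial in the input length, $1/\varepsilon$ and $1/(1-\gamma)$. Here $g(n)=\exp((1+o(1))\sqrt{n\ln n})$ is Landau's function. No ergodicity, aperiodicity or lower-level discounting is assumed. Under the strong exponential time hypothesis (SETH), $g(n)$ cannot be replaced by $g(n)^{1-\delta}$ for any $\delta>0$. It is also PSPACE-complete to tell whether the normalized value is at most $0.1$ or at least $0.9$, even when all transition probabilities are $0$, $1/2$ or $1$ and $1/(1-\gamma)$ is polynomially bounded. The algorithm rests on a uniform periodicity theorem: a value iteration sequence that stays in $[0,1]^n$ repeats to within $\varepsilon$, with a lag of at most $ng(n)$, after $g(n)\,\mathrm{poly}(n,1/\varepsilon)$ steps, whatever the transition probabilities.

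*Keywords:* Hierarchical decision making; Markov decision processes; Value iteration; Approximation algorithms; Computational complexity

## 1. Introduction

Many systems that are modelled as Markov decision processes (MDPs) combine rare strategic decisions with frequent operational ones (Forestier & Varaiya, 1978; Sutton, Precup, & Singh, 1999). In the model of Chang, Fard, Marcus, and Shayman (2003), a lower level (LL) acts at every instant and a higher level (HL) acts once in $T$ instants. An initialization function carries the LL state from one period into the next. Since $T$ is meant to be large, one would like to solve the model without working through every instant of a period.

In Bhatnagar and Panigrahi (2006), an actor-critic algorithm is given for the general model, but it enumerates all $T$-horizon LL policies. Two cheaper algorithms in that paper replace the LL problem by a single infinite-horizon discounted problem. They assume that the initialization does not depend on the LL policy, and their error bound is useful only when the LL discount factor $\alpha$ makes $\alpha^T$ small. In Jacobson, Shimkin, and Shwartz (2003), nearly optimal policies are described for a related model with fixed data and sufficiently long periods. In Wang and Jiang (2023), slow states are frozen and the LL problem is solved over the whole period. These works leave open what it costs to solve the general model to a prescribed accuracy.

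The question is closely tied to the finite-horizon MDP with stationary data and a horizon written in binary, whose complexity was raised in Papadimitriou and Tsitsiklis (1987). In Tseng (1990), time proportional to the logarithm of the horizon is obtained under contraction assumptions, with a factor that depends on the contraction modulus. The exact problem is EXPTIME-complete (Balaji, Kiefer, Novotný, Pérez, & Shirmohammadi, 2019). Deciding whether a target set can be occupied with probability one at some instant is PSPACE-complete (Doyen, Massart, & Shirmohammadi, 2014). Neither hardness result provides an inverse-polynomial additive gap.

The obstacle turns out to be periodicity. Bounded value iteration sequences are asymptotically periodic (Schweitzer & Federgruen, 1977), and the period is the order of a permutation of the $n$ states (Akian & Gaubert, 2003). The largest such order is Landau's function $g(n)$, which satisfies $\ln g(n)\sim\sqrt{n\ln n}$ (Landau, 1903). Optimal policies with superpolynomial periods appear in Chatterjee and Ibsen-Jensen (2012). The asymptotic theorems do not give a fast algorithm, because the time needed to approach the limit cycle has no bound in terms of $n$.

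We prove that *approximate* repetition sets in after a time that does not depend on the transition probabilities (Theorem 1). This allows us to replace the LL problem by a short backward induction and polynomially many discounted problems (Theorem 2). Every finite hierarchical MDP with period costs in $[0,1]$ can then be solved to additive error $\varepsilon$ in time $g(n)$ times a polynomial in the input length, $1/\varepsilon$ and $1/(1-\gamma)$ (Theorem 3). Under SETH, the factor $g(n)$ is optimal up to $g(n)^{o(1)}$ (Theorem 4). Finally, the approximation problem is PSPACE-complete, already with $1/\varepsilon$ and $1/(1-\gamma)$ polynomially bounded (Theorem 5). Both lower bounds also hold for ordinary finite-horizon MDPs with terminal costs, at inverse-polynomial additive error.

We are not aware of an earlier subexponential algorithm in this generality, or of PSPACE-hardness at this accuracy. Our algorithm uses the model rather than simulation, and its polynomial factors are far too large for practical use. Section 2 gives the framework, the algorithms and their analysis. Section 3 contains the lower bounds.

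## 2. Framework and the approximation algorithm

The state is $x=(x^u,x^l)\in S^u\times S^l$, with $|S^l|=n\ge2$. All state and action sets are finite. At the start of a period, an HL action $a$ is chosen at cost $K(x^u,a)$. The LL then visits states $X_0=x^l,X_1,\dots,X_{T-1}$ under actions $A_0,\dots,A_{T-1}$. Its transition probabilities and its cost $R^l$ may depend on $(x^u,a)$. The next period starts from $(y^u,y^l)$, whose components are drawn independently from $p^u(\cdot\mid x^u,a)$ and from the initialization function $\rho_{x^u,a}(\cdot\mid X_{T-1})$.

A *segment* is a finite sequence of LL decision rules. For $\alpha\in(0,1]$ and $\gamma\in(0,1)$, the optimal cost $V^\star$ is the fixed point of the $\gamma$-contraction

$$
(\mathcal FV)(x)=\min_{a,d}\ E\Big[K(x^u,a)+\sum_{t=0}^{T-1}\alpha^tR^l(x^u,a,X_t,A_t)+\gamma\sum_{y}p^u(y^u\mid x^u,a)\rho_{x^u,a}(y^l\mid X_{T-1})V(y)\Big],\tag{1}
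$$

where $d$ ranges over segments of length $T$. We write $\|\cdot\|$ for the maximum norm. Costs are nonnegative and are scaled so that

$$
\|K\|+\|R^l\|\sum_{t<T}\alpha^t\le1.\tag{2}
$$

The *normalized value* $(1-\gamma)V^\star$ thus lies in $[0,1]$. All data are rational and, like $T$, are written in binary. Time is counted in bit operations.

### 2.1. The lower-level algorithm

Consider first an ordinary $n$-state MDP with real costs $c$ and Bellman operator

$$
(Bv)(x)=\min_b\Big[c(x,b)+\sum_yp(y\mid x,b)v(y)\Big].
$$

This operator is monotone and concave, and it commutes with the addition of constants. In particular, it is nonexpansive. Given a terminal cost $v_0$, put $v_t=B^tv_0$. We assume that $v_t\in[0,1]^n$ for $0\le t\le T$, and we wish to approximate $v_T$ within $\varepsilon\in(0,1)$.

Set

$$
I=\lceil\log_2(T+1)\rceil,\quad \eta=\frac1{\lceil64I^2/\varepsilon\rceil},\quad \kappa=\Big(\frac{28n^{12}}\eta\Big)^6,\quad \ell=\frac{4\kappa}{\eta^2},\quad k=2\kappa\ell,\quad G=ng(n).
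$$

The integers $\kappa,\ell,k$ are polynomially bounded in $n$, $I$ and $1/\varepsilon$. The number $g(n)$ can be computed in time polynomial in $n$ by dynamic programming over the primes.

**Step 1 (finding a lag).** If $T\le3kG$, use backward induction and stop. Otherwise compute $v_t$ and optimal decision rules for $t\le3kG$. Find $L\in\{1,\dots,G\}$ such that

$$
\|v_{\kappa G+L}-v_{\kappa G}\|\le2\eta/n^3.\tag{3}
$$

Put $M=B^L$. For an integer $H\ge1$, let $J_Hv$ be the unique solution $u$ of

$$
(H+1)u=v+HMu.\tag{4}
$$

This is the Bellman equation of a problem with discount factor $H/(H+1)$ whose actions are segments of length $L$.

**Step 2 (doubling the horizon).** Write $T=r+kLm^\star$ with $0\le r<kL$. Define

$$
m_0=\lceil G/L\rceil,\qquad m_{i+1}=\min(2m_i,m^\star),\qquad t_i=r+kLm_i.
$$

Note that $m_0\le m^\star$ and $kG\le t_0\le3kG$. Start from $w_0=v_{t_0}$. While $m_i<m^\star$, put $H=m_{i+1}-m_i$ and compute

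$$
u_0=J_{\ell m_i}w_i,\qquad u_j=J_Hu_{j-1}\quad(1\le j\le k),\qquad w_{i+1}=u_k.\tag{5}
$$

There are at most $I$ such rounds. The last $w_i$ is the estimate of $v_T$.

**Step 3 (the policy).** In round $i$, let $d_j$ be an optimal segment of length $L$ for the terminal cost $u_j$. The round governs the $kH$ blocks of length $L$ during which the remaining time falls from $t_{i+1}$ to $t_i$. Play $d_k,d_{k-1},\dots,d_1$ in this order. Repeat each for an independent number of blocks that is geometrically distributed on $\{0,1,\dots\}$ with mean $H$. Stop when the blocks run out, and play $d_0$ in any blocks that are left over. In the last $t_0$ instants, use the rules from Step 1.

### 2.2. The hierarchical algorithm

Let $\delta$ be a sufficiently small absolute constant times $\varepsilon(1-\gamma)^2$. In (1), $\alpha$ discounts the running cost but not the terminal cost, so we first replace $\alpha^t$ by a step function. Let $\Lambda=\min(T,1/(1-\alpha))$ and $m=\lceil\delta\Lambda\rceil$. Put $\tilde\alpha_t=\alpha^{m\lceil t/m\rceil}$ for $t<\Lambda/\delta$, and $\tilde\alpha_t=0$ otherwise. Round these values down to within $\delta/T$. The result is constant on each of $p\le\delta^{-2}+3$ intervals.

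To approximate $\mathcal FV$, treat each pair $(x^u,a)$ separately. The cost at instant $T-1$, minimized over the action, is absorbed into the terminal cost. Apply the algorithm of Section 2.1 to the intervals from last to first, each time with accuracy $\delta/p^2$, and clip all estimates to $[0,1/(1-\gamma)]$. By (2), the iterates in each call lie in $[0,2/(1-\gamma)]$, so the assumption of Section 2.1 holds after scaling. Then add $K$ and minimize over $a$.

Starting from $V=0$, apply this approximation of $\mathcal F$ a total of $\lceil\ln(1/\delta)/(1-\gamma)\rceil$ times. Return the resulting vector, together with the policy produced by one further application. This policy is stationary at the HL and draws a random $T$-segment at the start of each period. It therefore belongs to the class searched by the general algorithm of Bhatnagar and Panigrahi (2006).

### 2.3. Uniform periodicity of value iteration

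We begin with an $n\times n$ stochastic matrix $P$ that has a strictly positive invariant distribution $\mu$. Let $\|\cdot\|_\mu$ denote the norm of complex $L^2(\mu)$ and the associated operator norm. The matrix $P$ is a contraction of both $L^1(\mu)$ and $L^2(\mu)$. We use two published facts.

**(F1)** Every eigenvalue $\nu$ of an $n\times n$ stochastic matrix satisfies $|\mathrm{Im}\,\nu|\le\cot(\pi/n)(1-\mathrm{Re}\,\nu)$ (Dmitriev & Dynkin, 1946). In particular, $|1-\nu|\le\frac n2(1-\mathrm{Re}\,\nu)$.

**(F2)** If $A$ is a contraction of an $n$-dimensional Hilbert space, $|z|=1$ and $z\notin\operatorname{spec}A$, then the operator norm of $(z-A)^{-1}$ is at most $\cot(\pi/4n)/\operatorname{dist}(z,\operatorname{spec}A)$ (Davies & Simon, 2006).

**Lemma 1.** *There is a set $\Omega\ni1$ of at most $n$ points, which is a union of finite subgroups of the unit circle, such that*

$$
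\operatorname{dist}(\lambda,\Omega)\le16n^{12}(1-|\lambda|)\tag{6}
$$

*for every eigenvalue $\lambda$ of $P$. Moreover, there is a positive integer $L\le ng(n)$ with $\omega^L=1$ for all $\omega\in\Omega$.*

**Proof.** Let $(X,Y)$ have law $\mu(x)P(x,y)$, so that both marginals are $\mu$. Call $(f,\zeta)$ an *$s$-pair* if $\|f\|_\mu=1$, $|\zeta|=1$ and $E|f(Y)-\zeta f(X)|^2\le s^2$. Such pairs have two properties.

(i) Among any $n+1$ of them, two satisfy $|\zeta-\zeta'|\le2ns$. Indeed, computing $\langle f,f'\rangle_\mu$ through $X$ and through $Y$ gives $|\zeta-\zeta'|\,|\langle f,f'\rangle_\mu|\le2s$. If the claim failed, $n+1$ vectors in $\mathbb C^n$ would have a strictly diagonally dominant Gram matrix.

(ii) If $(f,\zeta)$ is an $s$-pair and $0\le j\le n$, then $\zeta^j$ belongs to an $ns$-pair. To see this, compose $f$ with the map $re^{i\theta}\mapsto re^{ij\theta}$, which preserves moduli and is $n$-Lipschitz.

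Put $\sigma=n^{-6}/2$. Let $\lambda=|\lambda|\zeta$ be an eigenvalue with $1-|\lambda|\le n^{-12}/8$, and let $f$ be a unit eigenvector. Then $E|f(Y)-\zeta f(X)|^2=2-2|\lambda|\le\sigma^2$. By (i) and (ii), there is $q\in\{1,\dots,n\}$ with $|\zeta^q-1|\le2n^2\sigma=n^{-4}$. The $q$th root of unity $\omega$ nearest to $\zeta$ satisfies $|\zeta-\omega|\le|\zeta^q-1|$. Hence $(f,\omega)$ is a $3n^2\sigma$-pair, and every power of $\omega$ belongs to a $3n^3\sigma$-pair.

Let $\Omega$ be the union of the groups generated by these $\omega$. It contains $1$, since $1$ is an eigenvalue. Distinct roots of unity of order at most $n$ are at least $4/n^2$ apart, while $2n\cdot3n^3\sigma=3/n^2$. Thus $|\Omega|\le n$ by (i).

For $\lambda$ as above, $\nu=\lambda^q$ is an eigenvalue of $P^q$, and $|1-\nu|\le n^{-4}+n(1-|\lambda|)\le2/n$. By (F1),

$$
2n(1-|\lambda|)\ge1-|\nu|^2=2(1-\mathrm{Re}\,\nu)-|1-\nu|^2\ge\tfrac2n|1-\nu|.
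$$

Therefore $|\lambda-\omega|\le(1-|\lambda|)+|\zeta^q-1|\le(1+n+n^2)(1-|\lambda|)$. For all other eigenvalues, (6) follows from $|\lambda-1|\le2$.

Finally, let $L$ be the least common multiple of the orders of the elements of $\Omega$. Suppose $L>1$, and write it as a product of powers $q_1<\dots<q_r$ of distinct primes. The groups of $q_i$th roots of unity lie in $\Omega$ and meet only in $1$, so $\sum_i(q_i-1)\le n-1$. Since $r+1\le q_r\le n$, we obtain $\sum_{i<r}q_i\le n$. Hence $L/q_r$ is the order of a permutation of $n$ points, and $L\le ng(n)$. □

The next lemma is a quantitative, finite-dimensional relative of the theorem of Katznelson and Tzafriri (1986).

**Lemma 2.** *Let $\phi(z)=\sum_{j=0}^D\phi_jz^j$ vanish on $\Omega$, where $D\ge1$ and $\sum_j|\phi_j|\le2$. Then $\|P^m\phi(P)\|_\mu\le44n^{14}\sqrt{D/m}$ for all $m\ge1$.*

**Proof.** Let $|z|=1$ and $z\notin\Omega$. Since $1-|\lambda|\le|z-\lambda|$, (6) gives $\operatorname{dist}(z,\Omega)\le17n^{12}|z-\lambda|$ for every eigenvalue $\lambda$. By (F2), $\|(z-P)^{-1}\|_\mu\le22n^{13}/\operatorname{dist}(z,\Omega)$. Also $|\phi(z)|\le2\min(1,D\operatorname{dist}(z,\Omega))$. The rational function $\Psi(z)=\phi(z)(z-P)^{-1}$ thus satisfies

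$$
\|\Psi(z)\|_\mu^2\le44^2n^{26}\sum_{\omega\in\Omega}\min(D^2,|z-\omega|^{-2}).
$$

In particular, it has no poles in $|z|\ge1$. Each term of the sum has mean at most $D$ on the circle, because $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$.

By Cauchy's formula, $P^j\phi(P)$ is the mean of $z^{j+1}\Psi(z)$ on the circle. Bessel's inequality now gives

$$
\sum_{j\ge0}\|P^j\phi(P)f\|_\mu^2\le44^2n^{27}D\|f\|_\mu^2.
$$

The terms on the left are nonincreasing in $j$, and the claim follows. □

We now pass to the nonlinear operator $B$. The idea is to average the optimal decision rules according to their occupation measures. The whole value iteration sequence then obeys one linear recursion, up to a total defect in $L^1(\mu)$ that is bounded by an absolute constant.

**Theorem 1.** *Let $v_s=B^sv_0$ for an arbitrary MDP with $n\ge2$ states and finite action sets. Suppose $v_s\in[0,1]^n$ for $0\le s\le t$.*

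*(a) If $t\ge2ng(n)$, there is a positive integer $L\le ng(n)$ with*

$$
\|v_{t+L}-v_t\|\le28n^9(L/t)^{1/6}.
$$

*(b) If $L$ is any positive integer, $h$ is a positive multiple of $L$ and $t\ge2n^2h$, then*

$$
\|v_{t+h}-v_t\|\le2n^3\|v_L-v_0\|+28n^9(h/t)^{1/6}.
$$

**Proof.** For $1\le s\le t$, write $v_s=c_s+P_sv_{s-1}$ using an optimal decision rule. Let $\mu_t$ be the uniform distribution, and put $\mu_{s-1}=\mu_sP_s$.

*Reduction to the states that are visited.* For $1\le h\le t$ and $0\le s\le t-h$, we claim that

$$
\|v_{t+h}-v_t\|\le n(\mu_s+\mu_{s+h})|v_{s+h}-v_s|.\tag{7}
$$

Since $Bv\le c_r+P_rv$ for every $v$, we have

$$
(v_{r\pm h}-v_r)^+\le P_r(v_{r-1\pm h}-v_{r-1})^+
$$

whenever $r\le t$ and all indices are nonnegative. Iterating gives

$$
\mu_t(v_{t+h}-v_t)^+\le\mu_s|v_{s+h}-v_s|,\qquad \mu_t(v_{t-h}-v_t)^+\le\mu_{s+h}|v_{s+h}-v_s|.
$$

Applying $B^h$ shows that $\|(v_t-v_{t+h})^+\|\le\|(v_{t-h}-v_t)^+\|$. As $\mu_t$ is uniform, (7) follows.

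*A linear recursion.* In this step and the next, indices are taken modulo $N=t+1$, and $\langle\cdot\rangle$ denotes the average over $s\in\{0,\dots,t\}$. Let every row of $P_0$ be uniform, and put $c_0=v_0-P_0v_t$. Then $v_s=c_s+P_sv_{s-1}$ and $\mu_{s-1}=\mu_sP_s$ hold for all $s$ modulo $N$. Define

$$
\mu=\langle\mu_s\rangle,\qquad \pi_r(x)=\frac{\mu_r(x)}{N\mu(x)},
$$

$$
P(x,\cdot)=\sum_r\pi_r(x)P_r(x,\cdot),\qquad \bar c(x)=\sum_r\pi_r(x)c_r(x).
$$

Then $\mu>0$, $\mu P=\mu$ and $\mu\bar c=\langle\mu_sv_s-\mu_{s-1}v_{s-1}\rangle=0$. The defects

$$
e_s=\bar c+Pv_{s-1}-v_s=\sum_r\pi_r\cdot(c_r+P_rv_{s-1}-v_s)
$$

therefore satisfy $\sum_s\mu e_s=0$.

Each bracket in the last sum lies in $[-2,2]^n$, and it is nonnegative unless $r=0$ or $s=0$. Thus $e_0\ge-2$, and $e_s\ge-2\pi_0$ for $s\ne0$. Since $\mu\pi_0=1/N$, we get $\sum_s\mu e_s^-\le4$, and hence $\sum_s\mu|e_s|\le8$.

Put $U_s=v_s-\langle v_s\rangle$. Then $\|U_s\|\le1$ and $PU_{s-1}-U_s=e_s-\langle e_s\rangle$. As $P$ contracts $L^1(\mu)$,

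$$
\big\langle\mu|U_{s+j}-P^jU_s|\big\rangle\le16j/N\qquad(j\ge0).\tag{8}
$$

*Filtering.* Take $\Omega$ from Lemma 1 for this $P$. Let $\phi$ be a real polynomial as in Lemma 2, and suppose $1\le h\le D\le t/2$. Since $\phi(1)=0$, the vectors

$$
\Phi_s=\sum_j\phi_jv_{s+j}=\sum_j\phi_jU_{s+j}
$$

satisfy $\|\Phi_s\|\le1$. Put $\theta=D/N$ and $m=\lceil N\theta^{1/3}\rceil$. Comparing $\Phi_{s+m}$ with $P^m\phi(P)U_s$ by (8), and using Lemma 2, we obtain

$$
\langle\mu|\Phi_s|\rangle\le\frac{32(m+D)}N+44n^{14}\sqrt{D/m}\le45n^{14}\theta^{1/3}.
$$

Let $a(x)=\langle|\Phi_s(x)|\rangle$. For any shift $i$,

$$
\langle\mu_{s+i}|\Phi_s|\rangle\le\sum_x\min(\mu(x),a(x))\le\Big(n\sum_x\mu(x)a(x)\Big)^{1/2}\le7n^{15/2}\theta^{1/6}.
$$

At least half of the indices satisfy $0\le s\le t-D$, and for these there is no wrap-around. For one such $s$,

$$
n(\mu_s+\mu_{s+h})|\Phi_s|\le28n^{17/2}(D/t)^{1/6}.\tag{9}
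$$

*Conclusion.* For (a), take $L$ from Lemma 1, $h=D=L$ and $\phi(z)=z^L-1$. Then (7) and (9) give the claim.

For (b), take $D=n^2h$ and

$$
\phi(z)=(z^h-1)\prod_{q=2}^n\frac{1+z^L+\dots+z^{(q-1)L}}q.
$$

If $\omega\in\Omega$, then either $\omega^L=1$, or $\omega^L$ has an order $q$ between $2$ and $n$. In both cases $\phi(\omega)=0$. The vector $\Phi_s$ is a convex combination of the vectors $v_{s+h+jL}-v_{s+jL}$ with $0\le j\le n^2/2$. By nonexpansiveness, it is within $n^2\|v_L-v_0\|$ of $v_{s+h}-v_s$. Now (7) and (9) give (b). □

The first term in (b) does not grow with $h/L$, so a lag found early remains usable at all later time scales. The bound on $L$ in (a) is sharp up to the factor $n$. To see this, take a permutation of order $g(n)$, zero running cost, and terminal cost one at a single state of each cycle.

### 2.4. Error and running time analysis

The following estimates are discrete forms of standard resolvent estimates from nonlinear semigroup theory. The double induction in (b) goes back to Crandall and Liggett (1971). We give proofs because we also need the estimate for policies. Note from (4) that $J_H$ is nonexpansive.

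**Lemma 3.** *(a) $\|J_Hv-v\|\le3\max_{1\le j\le H}\|M^jv-v\|$.*

*(b) Let $u_j=J_H^ju_0$, and let $M_0,\dots,M_k$ be nonexpansive maps with $M_ju_j=Mu_j$. Define $F_{j,0}=u_0$, $F_{0,m}=M_0^mu_0$ and*

$$
(H+1)F_{j,m}=F_{j-1,m}+HM_jF_{j,m-1}\qquad(j,m\ge1).
$$

*Then $\|F_{k,kH}-u_k\|\le\sqrt{kH(H+1)}\,\|Mu_0-u_0\|$.*

**Proof.** (a) Let $b$ denote the maximum, and put $a_j=\|J_Hv-M^jv\|$. By (4), $a_j-b\le\frac H{H+1}(a_{j-1}-b)$ for $1\le j\le H$. If $a_0>b$, then $a_0-2b\le a_H-b\le(a_0-b)/2$. Hence $a_0\le3b$.

(b) Put $b=\|Mu_0-u_0\|$ and $a_{j,m}=\|F_{j,m}-u_j\|$. Since $u_0=J_H(u_0-H(Mu_0-u_0))$, we have $\|u_1-u_0\|\le Hb$. Hence $a_{j,0}\le jHb$. Similarly, $a_{0,m}\le mb$. For $j,m\ge1$,

$$
(H+1)a_{j,m}\le a_{j-1,m}+Ha_{j,m-1}.
$$

The numbers $Q_{j,m}=(m-jH)^2+jH(H+1)$ satisfy this recursion with equality. By induction and concavity of the square root, $a_{j,m}\le b\sqrt{Q_{j,m}}$. Take $j=k$ and $m=kH$. □

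If all the $M_j$ equal $M$, then $F_{k,kH}=M^{kH}u_0$. If $M_j$ is the affine cost operator of the segment $d_j$, then $F_{k,kH}$ is the expected cost of one round of Step 3 with terminal cost $u_0$.

**Theorem 2.** *Consider an $n$-state MDP with rational data and a horizon $T$ written in binary. Suppose $v_t\in[0,1]^n$ for $0\le t\le T$. The algorithm of Section 2.1 returns a vector within $\varepsilon$ of $v_T$, and a policy whose expected cost is at most $v_T+\varepsilon$ from every state. It can be implemented in time $g(n)$ times a polynomial in the input length and $1/\varepsilon$.*

**Proof.** We may assume that $T>3kG$, and we first use exact arithmetic. By Theorem 1(a) with $t=\kappa G$, some $L\le G$ satisfies (3), even with $\eta/n^3$ on the right.

Now fix any $L$ that satisfies (3). Apply Theorem 1(b) to the sequence $v_{\kappa G},\dots,v_{t_i}$. Its length is $t_i-\kappa G\ge t_i/2\ge\kappa\ell m_iL$, and $\kappa\ge2n^2$. Hence

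$$
\|M^jv_{t_i}-v_{t_i}\|\le4\eta+28n^9\kappa^{-1/6}\le5\eta\qquad(1\le j\le\ell m_i).
$$

We show by induction that $E_i=\|w_i-v_{t_i}\|\le16\eta i$. By Lemma 3(a), the vector $u_0$ in (5) satisfies

$$
\|u_0-v_{t_i}\|\le E_i+15\eta,\qquad\|u_0-w_i\|\le2E_i+15\eta\le1.\tag{10}
$$

By (4), $\|Mu_0-u_0\|\le1/(\ell m_i)$. Since $H\le m_i$, the bound in Lemma 3(b) is at most $\sqrt{2k}/\ell=\eta$. Since $M^{kH}v_{t_i}=v_{t_{i+1}}$, we obtain $E_{i+1}\le E_i+16\eta$.

Let $q_i$ be the expected cost vector of the policy with $t_i$ instants to go, so that $q_0=w_0$. Lemma 3(b), now applied to the segments, and (10) give

$$
\|q_{i+1}-w_{i+1}\|\le\|q_i-u_0\|+\eta\le\|q_i-w_i\|+32\eta i+16\eta.
$$

The final estimate and the cost of the policy are thus both within $16\eta I^2+16\eta I\le\varepsilon/2$ of $v_T$.

*Finite precision.* Suppose that each application of $B$ or $J_H$ is computed to within $\zeta$, and put $Z=T+I(k+1)$. By nonexpansiveness, all vectors in Steps 1 and 2 are within $Z\zeta$ of those of the exact run with the same $L$. The computed segments satisfy $\|M_ju_j-Mu_j\|\le4Z\zeta$. Subtracting the constant vector $M_ju_j-Mu_j$ from $M_j$ restores the hypothesis of Lemma 3(b), and changes the total cost by at most $4TZ\zeta$. The rules from Step 1 lose at most $2T\zeta$.

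It therefore suffices to take $\zeta=\eta/(16n^3TZ)$ and to test (3) on the computed vectors with threshold $3\eta/(2n^3)$. This precision requires polynomially many bits.

*Solving (4) in time linear in $L$.* Let $u=J_Hv$, and define the convex functions

$$
e(w)=\max_x\,[(H+1)w-v-HMw](x),\qquad f(w)=ne(w)-\sum_xw(x).
$$

The vector $w'=w-e(w)\mathbf 1$ satisfies $(H+1)w'\le v+HMw'$. Hence $w'\le u$ by monotonicity, and

$$
f(w)-f(u)=\sum_x\big(u(x)-w'(x)\big)\ge\|u-w'\|.
$$

It is thus enough to minimize $f$ approximately. The point $u$ lies in the interior of the box with centre $v$ and radius $1+HL\|Bv-v\|$.

A convex function given by an approximate evaluation oracle can be minimized over a box, to within $\zeta$, in oracle time polynomial in the dimension, the encoding length of the box and $\log(1/\zeta)$ (Grötschel, Lovász, & Schrijver, 1988, Theorem 4.3.13). One evaluation of $f$ takes $L\le G$ rounded Bellman steps. The algorithm makes at most $I(k+1)$ such minimizations, in addition to $3kG$ Bellman steps and the computation of the segments. The time bound follows. □

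We can now treat the hierarchical problem.

**Theorem 3.** *For every finite hierarchical MDP with rational data satisfying (2), and every $\varepsilon\in(0,1)$, the algorithm of Section 2.2 returns a vector within $\varepsilon$ of $V^\star$ and a policy that is $\varepsilon$-optimal from every state. Its running time is $g(n)$ times a polynomial in the input length, $1/\varepsilon$ and $1/(1-\gamma)$.*

**Proof.** We have $\sum_{t<T}\alpha^t\ge\Lambda/2$, so $\|R^l\|\le\min(1,2/\Lambda)$. Rounding the exponents changes the weights by a total of at most

$$
\sum_{t<T}(\alpha^t-\alpha^{t+m-1})\le m-1\le\delta\Lambda.
$$

Truncation removes at most $\Lambda e^{-1/\delta}\le\delta\Lambda$, and the final rounding removes at most $\delta$. The cost of a period thus changes by at most $5\delta$ under every policy.

By Theorem 2 and nonexpansiveness, the estimate obtained after $i$ intervals has error at most $i\delta/p^2$. The next interval adds at most $(2i+1)\delta/p^2$ to the loss of the policy. Both totals are at most $\delta$.

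Consequently, there is an absolute constant $C\ge1$ such that one application yields a vector $V'$ and a one-period policy $\pi$ with

$$
\|V'-\mathcal FV\|\le C\delta,\qquad\|\mathcal F^\pi V-\mathcal FV\|\le C\delta.
$$

Here $\mathcal F^\pi$ is the cost operator of $\pi$. Since $\mathcal F$ and $\mathcal F^\pi$ are $\gamma$-contractions, the final vector and policy satisfy

$$
\|V-V^\star\|\le\frac{2C\delta}{1-\gamma},\qquad
\|V^\pi-V^\star\|\le\frac{C\delta+2\|V-V^\star\|}{1-\gamma}\le\frac{5C\delta}{(1-\gamma)^2}.
$$

Take $\delta=\varepsilon(1-\gamma)^2/(5C)$. The number of calls to the LL algorithm and their inverse accuracies are polynomially bounded. □

## 3. Lower bounds

Both reductions first construct an ordinary MDP with a start state $x_0$, a horizon $T'$, no running cost, and terminal cost zero (*success*) or one (*failure*). Let $f^\star$ be its least failure probability.

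We embed such an MDP in the hierarchical model as follows. Take one HL state, one HL action, $K=0$, $\alpha=1$ and $T=T'+1$. Add an absorbing LL state $\bot$ with cost $1/T$ per instant. The initialization function sends success states to $x_0$ and all other states to $\bot$. Then $V^\star(\bot)=1/(1-\gamma)\ge V^\star(x_0)$, and (1) gives

$$
(1-\gamma)V^\star(x_0)=\frac{\gamma f^\star}{1-\gamma+\gamma f^\star}.\tag{11}
$$

The embedding uses the dependence of the initialization on the LL policy, which is the feature that the approximation algorithms of Bhatnagar and Panigrahi (2006) assume away.

We store information in the clock by means of residues modulo primes, an idea due to Stockmeyer and Meyer (1973). Certain steps are designated as *waiting steps*, and $\tau$ denotes their number so far. For each prime $p$ in use, there is a cycle of states $\mathbb Z_p$ on which the position increases by one at each instant. The only success states are the positions $0$ of the cycles.

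Suppose that a state can only be reached after exactly $d$ non-waiting steps. To *check that $\tau\equiv z\pmod p$*, move from this state to position $z+d+1-T'$ of cycle $p$. Provided $d+\tau<T'$, the final position is $z-\tau$. Thus success occurs exactly when the congruence holds.

SETH states that for every $\delta>0$ there is a width $k$ for which satisfiability of $k$-CNF formulas in $m$ variables cannot be decided in time $O(2^{(1-\delta)m})$ (Impagliazzo & Paturi, 2001). We also use the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For fixed $k$ and $\delta'>0$, it rewrites a $k$-CNF formula as a disjunction of at most $2^{\delta'm}$ such formulas with $O(m)$ clauses each, in time $2^{\delta'm}\mathrm{poly}(m)$.

**Theorem 4.** *Assume SETH, and let $\delta>0$. No algorithm computes $V^\star(x_0)$ to within $\varepsilon$ in time $g(n)^{1-\delta}$ times a polynomial in the input length and $1/\varepsilon$. This holds even for $\gamma=1/2$, $\alpha=1$ and a single HL state and action. The same bound holds for the problem of Theorem 2.*

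**Proof.** Consider a formula with $m$ variables and $c=O(m)$ nonempty clauses. Let $y$ be least with $\sum_{p\le y}\lfloor\log_2p\rfloor\ge m$, where the sum is over primes. Split the variables into blocks, with at most $\lfloor\log_2p\rfloor$ variables in block $p$. Fix a surjection from $\mathbb Z_p$ onto the assignments of block $p$. Every integer $\tau$ then encodes an assignment. By the Chinese remainder theorem, every assignment is encoded by some $\tau$ with $0\le\tau<\prod_{p\le y}p$.

Take $T'=2+\prod_{p\le y}p$. At $x_0$, the controller may wait, or may move to a uniformly random clause state. There it names a pair $(p,z)$ whose block assignment satisfies the clause, and the process checks that $\tau\equiv z\pmod p$. The check can be passed exactly when the assignment encoded by $\tau$ satisfies the clause.

Hence $f^\star$ is the least fraction of unsatisfied clauses. It is zero if the formula is satisfiable, and at least $1/c$ otherwise. By (11) with $\gamma=1/2$, the same is true of $V^\star(x_0)$. Accuracy $1/(3c)$ therefore decides satisfiability.

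The input length is polynomial in $m$, and $n=\sum_{p\le y}p+O(m)$. By the prime number theorem, $y\sim m\ln2$ and $n\sim y^2/(2\ln y)$. Thus

$$
\ln g(n)\sim\sqrt{n\ln n}\sim m\ln2.
$$

After sparsification with $\delta'=\delta/2$, the supposed algorithm would decide satisfiability for every fixed width in time $2^{(1-\delta/2+o(1))m}$. This contradicts SETH. □

For the second bound we use stochastic satisfiability (Papadimitriou, 1985). The variables $b_1,\dots,b_m$ of a CNF formula $\psi$ are set in order. Each is marked as either chosen by a player or drawn by a fair coin. The value is the largest probability with which the player can make $\psi$ true.

It is PSPACE-hard to distinguish value $1$ from value at most $1/2$. Indeed, PSPACE has public-coin interactive proofs with perfect completeness (Shamir, 1992). The verifier's final decision can be written as a CNF formula with auxiliary variables, which the player sets last.

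**Theorem 5.** *It is PSPACE-complete to distinguish $(1-\gamma)V^\star(x_0)\le0.1$ from $(1-\gamma)V^\star(x_0)\ge0.9$. Hardness holds with $\alpha=1$, a single HL state and action, all transition probabilities in $\{0,\frac12,1\}$, and $1/(1-\gamma)$ bounded by a polynomial in $n$.*

*Approximation to a suitable inverse-polynomial additive error is PSPACE-hard for $\gamma=1/2$. It is also PSPACE-hard for ordinary MDPs with a horizon written in binary, no running cost and terminal costs in $\{0,1\}$.*

**Proof.** For membership, iterate (1), evaluating it by backward induction with rounded arithmetic. Each evaluation accumulates $O(T)$ rounding errors, and the iteration magnifies these by at most $1/(1-\gamma)$. Polynomially many bits therefore suffice. Only a constant number of vectors and counters need to be stored at a time.

For hardness, let $\psi$ have $m$ variables and $c$ nonempty clauses. Put $N=m+c$, which we may assume to be large.

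*Encoding.* Put $Q_0=1$. For $j=1,\dots,m$, form $Q_j$ by multiplying unused primes from $[N^4,2N^4]$ until the product first reaches $2^{3N}Q_{j-1}$. Then $\log Q_j=O(N^2)$, so $O(N^3)$ primes are used, and the interval contains enough of them. Let

$$
Q=\prod_{j=1}^mQ_j,\qquad s_j=Q/Q_j\quad(0\le j\le m),\qquad T'=2Q.
$$

Thus $s_{j-1}\ge2^{3N}s_j$. Say that $\tau$ has *code* $\beta\in\{0,1\}^m$ if $\tau\equiv\beta_is_i\pmod{Q_i}$ for all $i$. Equivalently, $\tau\equiv\sum_i\beta_is_i\pmod Q$. An integer has at most one code, since $s_i$ is invertible modulo $Q_i$.

*The MDP.* A random choice among $r$ alternatives is made by a complete binary tree of fair coins, with each alternative receiving probability at least $1/(2r)$. In $\mathrm{Test}(i,b)$, a random prime $p$ dividing $Q_i$ is drawn, and the process checks that $\tau\equiv bs_i\pmod p$.

There are $m$ stages. Stage $j$ has three parts.

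1. The bit $b_j$ is set by the controller or by a coin, according to its marking. It is stored in the state for the duration of the stage.
2. The controller may wait repeatedly, and may leave at any time. Each waiting step tosses a fair coin, and the state records the current run of heads. A run of $l_j=N+\lceil\log_2s_j\rceil$ heads *kills* the process, sending it to an absorbing failure state.
3. After the controller leaves, an *audit* takes place with probability $q=2^{-\lceil\log_22m\rceil}$. This is decided by a complete binary tree whose other leaves all lead to the next stage. An audit draws a random $i\in\{1,\dots,m\}$. If $i=j$, it runs $\mathrm{Test}(j,b_j)$. Otherwise the controller names a bit $b$, and $\mathrm{Test}(i,b)$ is run.

After stage $m$, a random clause is drawn. The controller names a pair $(i,b)$ such that giving variable $i$ the value $b$ satisfies the clause, and $\mathrm{Test}(i,b)$ is run.

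We use separate copies of the test states for each place from which a test is called. The number of non-waiting steps before each check is then known in advance. The MDP has polynomial size, and its transition probabilities lie in $\{0,\frac12,1\}$.

*Value one.* History-dependent policies have the same optimal cost as Markov policies, so the controller may remember all the bits. Let it follow a winning strategy and wait $b_js_j$ steps in stage $j$. After that stage, $\tau$ has code $(b_1,\dots,b_j,0,\dots,0)$. Every audit and the final test can therefore be passed. The probability of being killed in stage $j$ is at most $s_j2^{-l_j}\le2^{-N}$. Hence

$$
f^\star\le m2^{-N}.\tag{12}
$$

*Value at most one half.* Fix an optimal deterministic Markov policy. Call the trajectory obtained by suppressing all audits the *main run*. It is independent of the coins that trigger audits. Let $\tau_j$ be its total waiting time after stage $j$.

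Call stage $j$ *long* if the main run survives $Nl_j2^{l_j}$ waiting steps in it. Splitting these tosses into blocks of length $l_j$ shows that this has probability at most $e^{-N}$. For large $N$,

$$
Nl_j2^{l_j}\le2^{2N}s_j\le2^{-N}s_{j-1}.
$$

Suppose that no stage is long and the run is not killed. Then all checks take place before the horizon, and

$$
\tau_m<Q,\qquad0\le\tau_m-\tau_j\le2^{1-N}s_j.\tag{13}
$$

If $\tau_j$ has code $\beta$, it follows that $\tau_j=\sum_i\beta_is_i$ exactly. Two such sums whose codes first differ at an index $i\le j$ are at least $s_i/2\ge s_j/2$ apart. Thus, by (13), if $\tau_j$ and $\tau_m$ both have codes, these agree in their first $j$ bits. In other words, later waiting cannot revise an earlier bit.

The bits of the main run form a play of the satisfiability game under a randomized strategy. If the run ends early, complete the play with fresh coins and arbitrary choices. Then $\psi(b)$ is false with probability at least $1/2$. So with probability at least $1/2-me^{-N}\ge1/4$, the formula is false and no stage is long. On this event, one of the following holds.

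(i) The main run is killed.

(ii) For some $j$, the number $\tau_j$ has no code whose $j$th bit is $b_j$. Then there is an index $i$ for which every test available in audit $j$ fails for some prime. Since $Q_i$ has at most $N^4$ prime factors, this audit fails with probability at least $1/(4mN^4)$.

(iii) Each $\tau_j$ has a code whose $j$th bit is $b_j$. Then $\tau_m$ has code $(b_1,\dots,b_m)$, which falsifies some clause. The final test fails with probability at least $1/(4cN^4)$.

Given the main run, the actual process avoids all audits with probability at least $(1-q)^m\ge1/2$. It branches off at any prescribed audit with probability at least $q/2\ge1/(8m)$. Combining the three cases gives

$$
f^\star\ge\frac14\cdot\frac1{8N}\cdot\frac1{4N^5}=\frac1{128N^6}=:\sigma.\tag{14}
$$

For large $N$, the bound in (12) is at most $\sigma/100$. This proves the claim for ordinary MDPs and, by (11), the claim for $\gamma=1/2$.

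Finally, choose $\gamma$ so that $(1-\gamma)/\gamma=\sigma/10$. Then $1/(1-\gamma)=1+1280N^6$, and $n\ge N$. By (11), (12) and (14), the normalized value is at most $1/11$ in the first case and at least $10/11$ in the second. □

We do not know whether PSPACE-hardness persists when $\gamma$ and $\varepsilon$ are both fixed constants.
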